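# Minimax rates for Nyström classification with sub-gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the known classification bounds for the Nyström method with the hinge loss can be improved. These bounds assume sub-gaussian inputs, covariance eigenvalues $O(j^{-1/p})$, a hinge approximation error $O(\lambda^r)$ and a noise exponent $\gamma$. Under these assumptions we show that the minimax excess classification risk is $n^{-\beta+o(1)}$, where
$$
\beta=\min\Big\{\frac{r}{r+p(1-r)},\ \frac{r}{(2-\gamma)r+\frac{p}{1+p}(1-r)}\Big\}.
$$
The known exponent is optimal only for $r=1$, $\gamma=0$. For small $r$ the noise exponent is irrelevant: the rate with arbitrary label noise equals the rate with noiseless labels. The lower bound comes from two explicit examples. The upper bound is attained by a non-convex estimator on a uniformly sampled Nyström subspace. Its analysis shows that predictors with small excess hinge risk can behave in only few ways where the labels are noisy.

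## 1 Introduction

The Nyström method lowers the cost of learning in a Hilbert space by searching for a solution in the span of a few inputs. It is usually justified by showing that it retains the best known learning rate. For the square loss that rate is minimax optimal (Caponnetto and De Vito, 2007; Rudi et al., 2015), so nothing is lost in the worst case.

Della Vecchia et al. (2024) extended this approach to convex Lipschitz losses. For the hinge loss, their Section 7.2 bounds the excess classification risk by $n^{-\beta_0}$, with
$$
\beta_0=\min\Big\{\frac{2r}{r+1},\ \frac{r}{r(2-p-\gamma+\gamma p)+p}\Big\}.\tag{1}
$$
This is the exponent given by the oracle inequalities of Steinwart and Christmann (2008) for bounded inputs. Related inequalities are available for sub-gaussian classes (Alquier et al., 2019) and for implicit regularization (Schölpple et al., 2026). To reach (1) on a random subspace, Della Vecchia et al. assume that the inputs are sub-gaussian, which gives them a finer control of the projection error.

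Here we ask what is the best rate that any estimator can achieve under their assumptions. The answer depends on an interaction between two of them. Where the labels are noisy, the hinge loss penalizes predictions outside $[-1,1]$ and rewards predictions at $\pm1$. The distribution of a good linear predictor must then have a sharp edge. We prove that a sub-gaussian vector has far fewer such directions than a dimension count suggests. As a consequence, label noise is paid for only on a small set of classifiers.

Nearly Gaussian marginals are a classical theme (Diaconis and Freedman, 1984; Klartag, 2017), and Jiang et al. (2020) study them for directions drawn from a log-concave law. We need a statement for arbitrary sets of directions and polynomially small tails. We use the stochastic localization of Eldan (2013, 2020), in the Gaussian channel form of El Alaoui and Montanari (2022). Good times are selected as in the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Our Hermite estimate follows the usual computation for low-degree likelihood ratios (Kunisky et al., 2022), and its combination with polynomial inequalities is inspired by the K-convexity argument in Pisier (1989). The idea of using the input distribution to reduce a class to a small cover comes from semi-supervised learning (Balcan and Blum, 2010).

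Section 2 fixes the setting. Section 3 gives the lower bound and Section 4 the matching upper bound. Section 5 compares the rates. Proofs are collected in the appendix.

**Main contributions.** Theorem 1 proves the lower bound $n^{-\beta}$ for all estimators and all values of $(p,r,\gamma)$. Theorem 2, the main technical step, covers the predictors of norm at most $R$ that rarely overshoot, with entropy about $R^{2p/(1+p)}$, although the relevant dimension is $R^{2p}$. Theorem 3 uses this cover to attain the lower bound up to $n^{o(1)}$. The estimator is not computationally efficient, and its purpose is to identify the statistical limit.

## 2 Setting and notations

Let $\mathcal H$ be a real, separable, infinite dimensional Hilbert space, and let $(X,Y)$ have law $P$ on $\mathcal H\times\{\pm1\}$. Set $g(x)=\mathbb E[Y|X=x]$ and $f_*=\operatorname{sign}g$, with $\operatorname{sign}0=1$. The excess risk of a classifier $f:\mathcal H\to\{\pm1\}$ is
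$$
\mathcal E(f)=P(f(X)\ne Y)-P(f_*(X)\ne Y)=\mathbb E\big[|g(X)|\,\mathbf 1\{f(X)\ne f_*(X)\}\big].
$$
The hinge risk is $L(f)=\mathbb E(1-Yf(X))_+$, and we write $L(w)$ when $f=\langle w,\cdot\rangle$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $\Sigma=\mathbb E[X\otimes X]$.

Fix $p\in(0,1)$, $r\in(0,1]$, $\gamma\in[0,1]$ and constants $C,C_0\ge1$.

**Assumption 1 (Sub-gaussian inputs).** $X$ is centered, and $\|\langle u,X\rangle\|_k\le C\sqrt k\,\|\langle u,X\rangle\|_2$ for all $u\in\mathcal H$ and $k\ge2$.

**Assumption 2 (Polynomial decay).** $\sigma_j\le C_0j^{-1/p}$ for all $j$.

**Assumption 3 (Approximation error).** $\inf_w\{L(w)+\lambda\|w\|^2\}-L(f_*)\le C_0\lambda^r$ for all $\lambda>0$.

**Assumption 4 (Low noise).** $P(f(X)\ne f_*(X))\le C_0\,\mathcal E(f)^\gamma$ for every classifier $f$.

Assumption 3 combines the universality and source conditions of Della Vecchia et al. (2024). Assumption 4 is the condition of Tsybakov (2004), in the form that gives the variance bound behind (1). It is void for $\gamma=0$, and for $\gamma>0$ it forces $g(X)\neq0$ almost surely.

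Let $\mathcal P$ be the set of distributions satisfying Assumptions 1–4. The minimax risk is
$$
\mathfrak M_n=\inf_{\hat f}\ \sup_{P\in\mathcal P}\ \mathbb E\,\mathcal E(\hat f),
$$
where $\hat f$ ranges over all estimators based on $n$ independent observations.

### 2.1 Notation

We write $\|\cdot\|_k$ for the $L_k$ norm, $P_n$ for an empirical measure and $I(\cdot\,;\cdot)$ for mutual information. Negative powers of positive operators are taken on their range. The constants in $\lesssim$ and $O(\cdot)$, and the meaning of "$n$ large", depend only on $p,r,\gamma,C,C_0$ and on the parameter $\kappa$ of Section 4. We set
$$
\beta_1=\frac{r}{r+p(1-r)},\qquad \beta_2=\frac{r}{(2-\gamma)r+\frac p{1+p}(1-r)},\qquad \beta=\min\{\beta_1,\beta_2\}.
$$
By Assumption 3 with $\lambda=\varepsilon^{1/r}$, an excess hinge risk $O(\varepsilon)$ is reached with norm $O(R_\varepsilon)$, where
$$
R_\varepsilon=\varepsilon^{-(1-r)/(2r)}.
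$$
The choices $\varepsilon=n^{-\beta_1}$ and $\varepsilon=n^{-\beta_2}$ give equality, respectively, in
$$
R_\varepsilon^{2p}\le n\varepsilon,\qquad R_\varepsilon^{2p/(1+p)}\le n\varepsilon^{2-\gamma}.\tag{2}
$$
Both inequalities hold for $\varepsilon=n^{-\beta}$.

## 3 Lower bounds

Each inequality in (2) corresponds to an example. In both, the difficulty lies in a part of the distribution of mass $\mu\le1/2$. The remaining part is easy to classify and makes the input sub-gaussian.

Take orthonormal vectors $e_0,\dots,e_d$, let $\sigma=(d+1)^{-1/p}$, and set
$$
X=\xi_0e_0+\sqrt\sigma\sum_{j=1}^d\xi_je_j .
$$
With probability $1-\mu$, the vector $\xi$ is uniform on $\{\pm1\}^{d+1}$ and $Y=\xi_0$. With probability $\mu$, we have $\xi_0=0$, and the law of $\xi'=(\xi_1,\dots,\xi_d)$ and $Y$ depends on an unknown $\omega\in\{\pm1\}^d$.

**Example 1 (Noiseless labels).** Given $\xi_0=0$, the vector $\xi'$ is uniform on $\{\xi'\in\{\pm1\}^d:|\langle\omega,\xi'\rangle|\ge\sqrt d\}$ and $Y=\operatorname{sign}\langle\omega,\xi'\rangle$. For a large numerical constant $d_0$, we take
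$$
\varepsilon=n^{-\beta_1},\qquad d=\lceil d_0n\varepsilon\rceil,\qquad \mu=\varepsilon/2 .
$$

**Example 2 (Noisy labels).** Given $\xi_0=0$, the vector $\xi'$ is uniform on the $2d$ signed coordinate vectors and $\mathbb E[Y|\xi]=h\langle\omega,\xi'\rangle$. We take
$$
\varepsilon=n^{-\beta_2},\qquad d=\lceil n\varepsilon^{2-\gamma}\rceil,\qquad \mu=\varepsilon^\gamma/2,\qquad h=\varepsilon^{1-\gamma}/2 .
$$

**Theorem 1.** *Let $C\ge3$ and let $C_0$ exceed a constant depending only on $p$. There is a numerical constant $c_1>0$ such that, for all $n\ge1$,*
$$
\mathfrak M_n\ge c_1\,n^{-\beta}.
$$

The proof is in Appendix A. Example 1 hides about $R_\varepsilon^{2p}$ bits, while Example 2 hides only about $R_\varepsilon^{2p/(1+p)}$. One might expect a better example, with the dimension of the first and the noise of the second. The next section shows that none exists.

## 4 Classification on random subspaces

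Fix $\kappa\in(0,\beta/7)$. Let $\delta=n^{-\kappa}$ and let $T$ be the smallest odd integer with $T\ge\log^5n$.

### 4.1 A covering theorem

A *vote* over a subspace $\mathcal B\subset\mathcal H$ is a classifier of the form
$$
c(x)=\operatorname{sign}\sum_{t=0}^{T-1}\operatorname{sign}\langle v_t,x\rangle,\qquad v_0,\dots,v_{T-1}\in\mathcal B.
$$
For $w\in\mathcal B$ and a vote $c$, define the events
$$
O_w=\{(x,y):y\langle w,x\rangle<-1-\delta\},\qquad
D_{w,c}=\{(x,y):y\langle w,x\rangle\le-1+\delta,\ c(x)=y\}.
$$
On $O_w$ the prediction overshoots $[-1,1]$ on the wrong side. This is rare if $w$ has small excess hinge risk. On $D_{w,c}$ the predictor $w$ is confident and wrong, while $c$ is right. If $D_{w,c}$ is rare, then $c$ reproduces the confident predictions of $w$ wherever both labels are likely.

**Theorem 2.** *Under Assumptions 1 and 2, the following holds for $n$ large. Let $\mathcal B$ be finite dimensional, $1\le R\le n^{1/p}$ and $\tau\ge1/n$. Let $W\subset\mathcal B$ have at most $2^n$ elements, each with $\|w\|\le R$ and $P(O_w)\le\tau$. Then there is a set $\mathcal C$ of votes over $\mathcal B$ such that*
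$$
\log|\mathcal C|\lesssim T\,(n^\kappa R)^{2p/(1+p)},\qquad \max_{w\in W}\ \min_{c\in\mathcal C}\ P(D_{w,c})\le4n^\kappa\tau .
$$

We outline the proof, which is given in Appendix B. We draw $w$ at random from $W$ and observe it through $T$ Gaussian channels. The vectors $v_t$ are the posterior means. For most inputs $x$ and most times $t$, the posterior log-Laplace transform of $\langle w,x\rangle$ is close to a polynomial of bounded degree. Such a distribution cannot have a sharp edge far from its mean.

### 4.2 The estimator

We use three independent samples of size $n$, which does not affect the rate. Let
$$
\varepsilon=n^{-\beta},\quad R=n^\kappa R_\varepsilon,\quad m=\lceil n^{4\kappa}R_\varepsilon^{2p}\rceil,\quad \tau_1=n^{5\kappa}\varepsilon,\quad\tau_2=n^{7\kappa}\varepsilon .
$$
By (2), $m\le n$ and $R\le n^{1/p}$ for $n$ large.

1. Let $\mathcal B_m$ be the span of the first $m$ inputs of the first sample.

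2. With $P_n$ the empirical measure of the second sample, let
$$
\widehat W=\{w\in\mathcal B_m:\|w\|\le R,\ P_n(O_w)\le\tau_1\}.
$$
Let $\widehat{\mathcal C}$ be a smallest set of votes over $\mathcal B_m$ such that each $w\in\widehat W$ has some $c\in\widehat{\mathcal C}$ with $P_n(D_{w,c})\le\tau_2$. Call a pair $(w,c)\in\widehat W\times\widehat{\mathcal C}$ *admissible* if it satisfies this inequality.

3. Let $\hat f$ minimize the number of errors on the third sample among the classifiers
$$
f_{w,c}(x)=\begin{cases}\operatorname{sign}\langle w,x\rangle&\text{if }|\langle w,x\rangle|\ge1-\delta,\\ c(x)&\text{otherwise,}\end{cases}\qquad (w,c)\text{ admissible}.
$$

A finite set $\widehat{\mathcal C}$ always exists. Indeed, $D_{w,c}$ is empty when all $v_t$ equal $w$, and votes have finitely many restrictions to the sample. All the conditions above are semialgebraic in the Gram matrix of the data, so the choices can be made measurably.

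### 4.3 Statistical analysis

**Theorem 3.** *Under Assumptions 1–4, for $n$ large, with probability at least $1-4/n$,*
$$
\mathcal E(\hat f)\lesssim n^{-\beta+7\kappa}.
$$
*The estimator uses $m=\lceil n^{\beta p(1-r)/r+4\kappa}\rceil$ uniformly sampled Nyström points.*

The proof is in Appendix C. Since $\kappa$ is arbitrary and $\beta\le1$, Theorems 1 and 3 give the following.

**Corollary 4.** *For $C$ and $C_0$ as in Theorem 1, $\ \mathfrak M_n=n^{-\beta+o(1)}$.*

**Remark 5.** The minimax excess hinge risk has the same exponent. We have $\mathcal E(\operatorname{sign}f)\le L(f)-L(f_*)$ for every real function $f$, and $L(f)-L(f_*)=2\mathcal E(f)$ for every classifier.

## 5 Discussion of the results

The second denominator in (1) exceeds that of $\beta_1$ by $(1-\gamma+\gamma p)r$, and that of $\beta_2$ by $\gamma pr+p^2(1-r)/(1+p)$. Hence $\beta>\beta_0$, except when $r=1$ and $\gamma=0$, where both equal $1/2$. Table 1 gives some values.

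*Table 1: Rates and numbers of Nyström points for $p=1/2$, up to factors $n^{o(1)}$.*

| $(r,\gamma)$ | Rate (1) | $m$ used for (1) | Minimax rate | $m$ in Theorem 3 |
|---|---|---|---|---|
| $(1/7,\,0)$ | $n^{-1/5}$ | $n^{4/5}$ | $n^{-1/4}$ | $n^{3/4}$ |
| $(1/7,\,1)$ | $n^{-2/9}$ | $n^{8/9}$ | $n^{-1/4}$ | $n^{3/4}$ |
| $(1/2,\,1/2)$ | $n^{-4/9}$ | $n^{2/3}$ | $n^{-6/11}$ | $n^{3/11}$ |
| $(1,\,0)$ | $n^{-1/2}$ | $n^{1/2}$ | $n^{-1/2}$ | $1$ |
| $(1,\,1)$ | $n^{-2/3}$ | $n^{2/3}$ | $n^{-1}$ | $1$ |

The minimax rate has two regimes, since
$$
\beta=\beta_1\quad\Longleftrightarrow\quad(1-\gamma)\,r\le\frac{p^2}{1+p}(1-r).
$$
In this regime the noiseless Example 1 is already the hardest case. If $r\le p^2/(1+p+p^2)$, this holds for every $\gamma$, and no low-noise condition improves the exponent.

This differs from the usual behavior of VC classes. For halfspaces in dimension $m$, the estimation error under Assumption 4 is $(m/n)^{1/(2-\gamma)}$ up to logarithms (Massart and Nédélec, 2006). With $m\approx R_\varepsilon^{2p}$, this corresponds to the exponent $r/((2-\gamma)r+p(1-r))$, which is smaller than $\beta$ whenever $r<1$ and $\gamma<1$. Theorem 2 accounts for the difference.

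Our estimator requires knowledge of $(p,r,\gamma)$, and the two bounds differ by a factor $n^{o(1)}$. We do not know whether the exponent $\beta$ can be attained in polynomial time for all values of the parameters.

## A Proof of Section 3

We first check that both examples belong to $\mathcal P$.

**Assumptions 1 and 2.** The law of $\xi$ is symmetric, so $X$ is centered. For $\xi'$ uniform on the cube and $d\ge d_0$, the central limit theorem gives $\mathbb P(|\langle\omega,\xi'\rangle|\ge\sqrt d)\ge1/4$. Thus, given $\xi_0=0$, the vector $\xi'$ either has density at most $4$ with respect to the uniform law on the cube or is a unit vector. By Khintchine's inequality,
$$
\mathbb E|\langle u,\xi\rangle|^k\le\tfrac52k^{k/2}\|u\|^k,\qquad \tfrac12\|u\|^2\le\mathbb E\langle u,\xi\rangle^2\le\tfrac52\|u\|^2 .
$$
Assumption 1 follows with $C=3$. Moreover $\Sigma\preceq\frac52\operatorname{diag}(1,\sigma,\dots,\sigma)$, which gives Assumption 2.

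**Assumption 3.** In both examples $L(e_0)-L(f_*)\le\varepsilon$. Define, respectively,
$$
w_\omega=(1+\sqrt d)e_0+\frac1{\sqrt{\sigma d}}\sum_{j=1}^d\omega_je_j,\qquad
w_\omega=(1+d)e_0+\frac1{\sqrt\sigma}\sum_{j=1}^d\omega_je_j .
$$
Then $Y\langle w_\omega,X\rangle\ge1$ where the label is deterministic, and $\langle w_\omega,X\rangle=f_*(X)$ elsewhere. Hence $L(w_\omega)=L(f_*)$.

The squared norms are at most $3(d+1)^{1/p}$ and $2(d+1)^{1+1/p}$. By the equality cases of (2), each is at most $BR_\varepsilon^2$, where $B\ge1$ depends only on $p$. For $\lambda\le1$, the left side of Assumption 3 is therefore at most
$$
\lambda+\min\{\varepsilon,B\lambda R_\varepsilon^2\}\le\lambda+\varepsilon^{1-r}(B\lambda R_\varepsilon^2)^r\le(1+B)\lambda^r .
$$
For $\lambda>1$, take $w=0$.

**Assumption 4.** In Example 1, $P(f\ne f_*)=\mathcal E(f)\le\mathcal E(f)^\gamma$. In Example 2,
$$
P(f\ne f_*)\le\mathcal E(f)+\min\{\mu,\mathcal E(f)/h\}\le(1+\mu^{1-\gamma}h^{-\gamma})\,\mathcal E(f)^\gamma\le3\,\mathcal E(f)^\gamma .
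$$

**Proof of Theorem 1.** Consider Example 1. By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ vectors $\omega$ at mutual Hamming distance at least $d/4$. For two of them, write
$$
\langle\omega,\xi'\rangle=S_1+S_2,\qquad\langle\omega',\xi'\rangle=-S_1+S_2,
$$
where $S_1$ collects the coordinates on which they differ. Under the uniform law, $S_1$ and $S_2$ are independent. The event $\{S_1\ge3\sqrt d,\ |S_2|\le2\sqrt d\}$ has probability at least a numerical constant $c_2>0$, by the central limit theorem and Chebyshev's inequality. It lies in both supports and receives opposite labels. Hence $\mathcal E_\omega(f)+\mathcal E_{\omega'}(f)\ge c_2\mu$ for every $f$.

Let $Q$ be the distribution obtained by making $(\xi',Y)$ uniform on $\{\pm1\}^{d+1}$ given $\xi_0=0$. Then $n\,\mathrm{KL}(P_\omega\|Q)\le n\mu\log8\le2d/d_0$. By Fano's inequality, any procedure for identifying $\omega$ fails with average probability at least
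$$
1-\frac{2d/d_0+\log2}{d/8}\ge\frac12 .
$$
Apply this to the procedure that minimizes $\mathcal E_\omega(\hat f)$ over the packing. When it fails, the excess risk of $\hat f$ is at least $c_2\mu/2$. So $\mathfrak M_n\ge c_2n^{-\beta_1}/8$.

Consider now Example 2. If $\omega$ and $\omega'$ differ in one coordinate, then
$$
n\,\mathrm{KL}(P_\omega\|P_{\omega'})=\frac{n\mu}{d}\,h\log\frac{1+h}{1-h}\le\frac{4n\mu h^2}{d}\le\frac12 .
$$
By Pinsker's inequality, the two samples are at total variation distance at most $1/2$. For uniform $\omega$, any estimator therefore differs from $f_*$ at each of the $2d$ points with $\xi_0=0$ with probability at least $1/4$. So $\mathfrak M_n\ge\mu h/4=n^{-\beta_2}/16$. ∎

## B Proofs of Section 4.1

Let $U$ be the orthogonal projection of $-YX$ onto $\mathcal B$. Set $S=\mathbb E[U\otimes U]$ and $Z=S^{-1/2}U$, and write $\bar v=S^{1/2}v$ for $v\in\mathcal B$. Then
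$$
-Y\langle v,X\rangle=\langle\bar v,Z\rangle,\qquad\|\langle v,Z\rangle\|_k\le C\sqrt k\,\|v\|\quad(k\ge2).\tag{3}
$$
Since $S$ is a compression of $\Sigma$, its eigenvalues satisfy $\lambda_j(S)\le C_0j^{-1/p}$.

Let $w$ be uniform on a nonempty subset $W'$ of $W$. Let $G_0,\dots,G_{T-1}$ be standard Gaussian vectors in $\mathcal B$. These variables are independent of each other and of $(X,Y)$.

We define observations $y_0,\dots,y_{T-1}$ recursively. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $y_0,\dots,y_{t-1}$, and set
$$
v_t=\mathbb E_tw,\qquad M_t=\mathbb E_t[(\bar w-\bar v_t)\otimes(\bar w-\bar v_t)],
$$
$$
u_t=\delta^{-1/2}M_t^{-1/4}(\bar w-\bar v_t),\qquad y_t=u_t+G_t .
$$
For fixed $z\in\mathcal B$, let
$$
\Lambda_t(z)=\log\mathbb E_te^{\langle\bar w-\bar v_t,z\rangle},\qquad V_t(z)=\langle z,M_tz\rangle .
$$
By Jensen's inequality, both are nonnegative supermartingales in $t$.

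### B.1 The information in the observations

**Lemma 6.** *We have $\operatorname{Tr}M_t^{1/2}\lesssim R$ and $I(w;y_0,\dots,y_{T-1})\lesssim T(R/\delta)^{2p/(1+p)}$.*

**Proof.** Write $M_t=S^{1/2}M'S^{1/2}$, where $M'$ is the conditional covariance of $w$. Since $\operatorname{Tr}M'\le R^2$, we have $\lambda_j(M')\le R^2/j$. By the inequality for singular values of a product,
$$
\lambda_{2j}(M_t)^{1/2}\le\lambda_{2j-1}(M_t)^{1/2}\le\big(\lambda_j(S)\lambda_j(M')\big)^{1/2}\le\sqrt{C_0}\,R\,j^{-(1+p)/(2p)} .
$$
The first claim follows because $(1+p)/(2p)>1$.

Given the past, $u_t$ has covariance $M_t^{1/2}/\delta$. Gaussian laws maximize entropy for a given covariance, so the conditional information between $w$ and $y_t$ is at most
$$
\tfrac12\log\det(\mathrm{Id}+M_t^{1/2}/\delta)\le\int_0^\infty\log\Big(1+\frac{\sqrt{C_0}R}{\delta}\,x^{-\frac{1+p}{2p}}\Big)dx\lesssim(R/\delta)^{\frac{2p}{1+p}} .
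$$
The chain rule gives the second claim. ∎

### B.2 Polynomial approximation

Let $K\ge1$ be a constant, fixed in the next proof. We call $z$ *regular at time $t$* if the function $\varphi(a)=\mathbb E_t\Lambda_{t+1}(az)$ satisfies
$$
b^2\sup_{[0,2b]}\varphi''\le K(1+\varphi(b))\qquad\text{whenever}\quad0<2b\sqrt{1+V_t(z)}\le\delta^{-1/4}.\tag{4}
$$
Since $W$ is finite, $\varphi$ is smooth and convex, with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=\mathbb E_tV_{t+1}(z)$.

**Lemma 7.** *For each $t<T$, with probability at least $1-n^{-3}$, $Z$ is regular at time $t$.*

**Proof.** Condition on $y_0,\dots,y_{t-1}$. Let $A=\delta^{1/2}M_t^{1/4}$. As $\bar w-\bar v_t$ lies in the range of $M_t$, we have $\langle u_t,Az\rangle=\langle\bar w-\bar v_t,z\rangle$. For fixed $y\in\mathcal B$, define
$$
\psi(y)=\log\mathbb E_t\exp\big(\langle u_t,y\rangle-\|u_t\|^2/2\big),\qquad F(y)=\mathbb E_t\psi(u_t+y).
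$$
Both functions are smooth and Lipschitz. Bayes' formula gives $\nabla\psi(y_t)=\mathbb E_{t+1}u_t$ and
$$
\Lambda_{t+1}(z)=\psi(y_t+Az)-\psi(y_t)-\langle\bar v_{t+1}-\bar v_t,z\rangle .
$$
The last term has conditional mean zero. So, with $G$ a standard Gaussian vector,
$$
\varphi(a)=\mathbb EF(G+aAz)-\mathbb EF(G).\tag{5}
$$
By the Gaussian Poincaré inequality, Jensen's inequality and Lemma 6,
$$
\operatorname{Var}F(G)\le\mathbb E_t\|\nabla\psi(y_t)\|^2\le\mathbb E_t\|u_t\|^2\lesssim R/\delta .
$$

Consider the Hermite expansion
$$
e^{a\langle x,G\rangle-a^2\|x\|^2/2}=\sum_{k\ge0}\frac{a^k}{k!}H_k(x,G).
$$
It converges in $L_2$, and $\mathbb E[H_k(x,G)H_k(x',G)]=k!\langle x,x'\rangle^k$. A Gaussian change of measure in (5) gives $\varphi(a)=\sum_{k\ge1}\theta_k(z)a^k$, where
$$
\theta_k(z)=\frac1{k!}\,\mathbb E\big[(F(G)-\mathbb EF(G))\,H_k(Az,G)\big]
$$
is homogeneous of degree $k$.

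Set $\tilde z=z/\sqrt{1+V_t(z)}$, so that $\|M_t^{1/2}\tilde z\|\le1$. Let $Z'$ be an independent copy of $Z$. Applying (3) conditionally on $Z$, for $k\ge2$,
$$
\mathbb E|\langle A\tilde Z,A\tilde Z'\rangle|^k\le\delta^k\,\mathbb E|\langle M_t^{1/2}\tilde Z,Z'\rangle|^k\le(C\delta)^kk^{k/2}\le(C\delta)^kk! .
$$
Let $\chi(z)=\operatorname{sign}\theta_k(\tilde z)$. By Fubini's theorem and the Cauchy–Schwarz inequality in $G$,
$$
\begin{aligned}
\mathbb E|\theta_k(\tilde Z)|
&=\frac1{k!}\,\mathbb E_G\Big[(F(G)-\mathbb EF(G))\ \mathbb E_Z\big[\chi(Z)H_k(A\tilde Z,G)\big]\Big]\\
&\le\Big(\frac{\operatorname{Var}F(G)}{k!}\ \mathbb E\big[\chi(Z)\chi(Z')\langle A\tilde Z,A\tilde Z'\rangle^k\big]\Big)^{1/2}
\lesssim(R/\delta)^{1/2}(C\delta)^{k/2},
\end{aligned}
$$
with a constant independent of $k$.

Take $q=\lceil4(4+1/p)/\kappa\rceil$. Since $(R/\delta)^{1/2}\le n^{1/p}$, the sum
$$
\sum_{k>q}k^2\delta^{-k/4}|\theta_k(\tilde Z)|
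$$
has expectation at most $n^{-3}$ for $n$ large. It is therefore at most $1$ with probability at least $1-n^{-3}$.

On this event, write $\varphi=Q+\rho$, where $Q$ is the Taylor polynomial of degree $q$. For $b$ as in (4), we have $|\rho|\le1$ and $b^2|\rho''|\le1$ on $[0,2b]$. Since $\varphi$ is nonnegative and nondecreasing on $[0,b]$, we have $|Q|\le1+\varphi(b)$ there. By scaling and equivalence of norms on polynomials of degree at most $q$,
$$
b^2\sup_{[0,2b]}|Q''|\le K_q\sup_{[0,b]}|Q| .
$$
This proves (4) with $K=K_q+1$. ∎

### B.3 Stable times

Lemma 7 concerns $\mathbb E_t\Lambda_{t+1}$. We now show that this is close to $\Lambda_t$ at most times.

Call $z$ *tame* if $|\langle\bar v,z\rangle|\le Rn$ for all $v\in W$. The probability that $Z$ is not tame is at most $P(\|X\|>n)\lesssim n^{-2}$. For tame $z$ and $a\ge0$,
$$
\Lambda_t(az)\le a\,n^{2+1/p},\qquad V_t(z)\le n^{4+2/p}.\tag{6}
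$$
Let $N=\lceil\log^{2/3}n\rceil$. Let $\mathcal G$ be the set of numbers $jb/N$, where $j\in\{0,\dots,2N\}$ and $b$ is an integer power of two in $[\frac12n^{-2-1/p},N^2]$. Thus $|\mathcal G|\lesssim N\log n$.

We call $z$ *stable at time $t$* if
$$
\mathbb E_t\Xi_{t+1}\ge(1-N^{-2})\,\Xi_t\tag{7}
$$
holds for the process $\Xi_t=1+V_t(z)$ and for each process $\Xi_t=1+\Lambda_t(az)$ with $a\in\mathcal G$. This property is determined by $y_0,\dots,y_{t-1}$.

**Lemma 8.** *Fix a tame $z$. With probability at least $1-n^{-2}$, it is unstable at fewer than $T/2$ of the times $t<T$.*

**Proof.** For one of these processes, let $J_t$ count the times before $t$ at which (7) fails. Then $(1-N^{-2})^{-J_t}\Xi_t$ is a supermartingale. We have $\Xi_T\ge1$ and, by (6), $\Xi_0\le n^{5+2/p}$. Markov's inequality gives
$$
\mathbb P\big(J_T\ge(8+2/p)N^2\log n\big)\le n^{-3}.
$$
By a union bound, with probability at least $1-n^{-2}$ there are $O(N^3\log^2n)=O(\log^4n)$ unstable times. This is less than $T/2$ for $n$ large. ∎

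### B.4 Comparison of tails

**Lemma 9.** *Let $z$ be tame, and both regular and stable at time $t$. If $\langle\bar v_t,z\rangle\le0$, then*
$$
\mathbb P_t(\langle\bar w,z\rangle\ge1-\delta)\le e^{O(N)}\,\mathbb P_t(\langle\bar w,z\rangle>1+\delta)+n^{-3}.
$$

**Proof.** Set $\zeta=\langle\bar w-\bar v_t,z\rangle$ and $\Lambda(a)=\Lambda_t(az)=\log\mathbb E_te^{a\zeta}$. Let
$$
s=1-\delta-\langle\bar v_t,z\rangle\ge1/2,\qquad s'=s+2\delta .
$$
We have to compare $\mathbb P_t(\zeta\ge s)$ with $\mathbb P_t(\zeta>s')$.

*Choice of scale.* Let $b$ be the largest integer power of two with $b\le N^2$ and $\varphi(b)\le N^2$. By (6), $b\ge\frac12n^{-2-1/p}$. We claim that
$$
b\le b_1:=\frac{\delta^{-1/4}}{2\sqrt{1+V_t(z)}} .
$$
Otherwise $b_1\le N^2$ and $\varphi(b_1)\le N^2$. Stability of $1+V_t(z)$ and (4) at $b_1$ then give
$$
\frac{\delta^{-1/2}}8=\frac{b_1^2(1+V_t(z))}{2}\le b_1^2(1+\varphi''(0))\le N^4+2KN^2,
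$$
which is false for $n$ large.

*Second differences.* Put $h=b/N$. By (4), $\varphi''\le2K/h^2$ on $[0,2Nh]$, so $\varphi(jh)\le Kj^2$ for $0\le j\le2N$. For these $j$, the supermartingale property and stability give
$$
0\le\Lambda(jh)-\varphi(jh)\le2N^{-2}(1+\varphi(jh))\le10K .
$$
Let $d_j=\Lambda((j+1)h)-\Lambda(jh)$ for $0\le j<2N$, and let $d_{-1}=0$. With $K'=22K$, the last two bounds and the convexity of $\Lambda$ imply
$$
0\le d_j-d_{j-1}\le K',\qquad0\le j<2N.\tag{8}
$$

*Case $hs\ge N/4$.* By (8), $\Lambda(jh)\le K'j^2$. Chernoff's bound with $j=\lfloor N/(8K')\rfloor$ gives
$$
\mathbb P_t(\zeta\ge s)\le e^{K'j^2-jN/4}\le e^{-jN/8}\le n^{-3},
$$
because $N^2\ge\log^{4/3}n$.

*Case $hs<N/4$.* Now $h<N/2$, so $2b<N^2$ and $hs'\le hs+1$. By maximality of $b$, we have $\Lambda(2Nh)\ge\varphi(2b)>N^2$. Hence $d_{2N-1}>N/2$, and (8) gives $d_{2N-2}\ge hs'+2$ for $n$ large.

Let $j\le2N-2$ be the first index with $d_j\ge hs'+2$. Set $a=(j+1)h$ and $s''=(d_{j+1}+2)/h$. Then
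$$
\begin{aligned}
\mathbb E_t[e^{a\zeta}\mathbf 1\{\zeta\le s'\}]&\le e^{hs'+\Lambda(jh)}\le e^{\Lambda(a)-2},\\
\mathbb E_t[e^{a\zeta}\mathbf 1\{\zeta>s''\}]&\le e^{-hs''+\Lambda((j+2)h)}=e^{\Lambda(a)-2}.
\end{aligned}
$$
Since $1-2e^{-2}\ge1/2$, it follows that $e^{\Lambda(a)}\le2e^{as''}\mathbb P_t(\zeta>s')$. By (8) and the minimality of $j$,
$$
hs''\le d_{j-1}+2K'+2\le hs+2K'+5 .
$$
Chernoff's bound now yields
$$
\mathbb P_t(\zeta\ge s)\le e^{\Lambda(a)-as}\le2e^{2N(2K'+5)}\,\mathbb P_t(\zeta>s').\qquad∎
$$

### B.5 Proof of Theorem 2

Let $c$ be the random vote defined by $v_0,\dots,v_{T-1}$. Suppose that $(X,Y)\in D_{w,c}$. By (3), $\langle\bar w,Z\rangle\ge1-\delta$, and $\langle\bar v_t,Z\rangle\le0$ at more than $T/2$ times. By Lemmas 7 and 8, outside an event of probability $O(n^{-2})$, the vector $Z$ is tame, and it is regular and stable at one of these times.

Condition on $Z$, which is independent of $w$ and of the observations. The hypotheses of Lemma 9 at time $t$ are then determined by $y_0,\dots,y_{t-1}$. Applying the lemma and summing over $t$, we obtain
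$$
\mathbb E\,P(D_{w,c})\le Te^{O(N)}\,\mathbb E\,P(O_w)+O(n^{-2})\le2n^\kappa\tau ,
$$
since $N=o(\log n)$.

Say that $c$ *covers* $w$ if $P(D_{w,c})\le4n^\kappa\tau$. By Markov's inequality, this has probability at least $1/2$ under the joint law of $(w,c)$. Let $\pi$ be its probability under the product of the marginals. Let $I_0\lesssim T(n^\kappa R)^{2p/(1+p)}$ be the information bound of Lemma 6, which does not depend on $W'$. The data processing inequality gives
$$
I_0\ge\tfrac12\log(1/\pi)-\log2 .
$$
Hence some vote covers a fraction at least $e^{-2I_0}/4$ of $W'$.

Apply this repeatedly, taking for $W'$ the part of $W$ not yet covered. All of $W$ is covered after at most $1+4e^{2I_0}\log|W|$ steps. As $\log|W|\le n$, the bound on $\log|\mathcal C|$ follows. ∎

## C Proof of Section 4.3

We prove Theorem 3 in three steps, one for each sample. Lemmas 10 and 11 are recalled in Appendix D.

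**Step 1: a good predictor in $\mathcal B_m$.** The projection argument is that of Rudi et al. (2015) and Della Vecchia et al. (2024). The vector $(\Sigma+\alpha)^{-1/2}X$ satisfies Assumption 1. Its covariance has norm at most $1$ and trace $O(\alpha^{-p})$.

Let $\widehat\Sigma$ be the empirical covariance of the $m$ Nyström points, and take for $\alpha$ a large constant times $m^{-1/p}$. Since $m\ge n^{4\kappa}$, Lemma 10 gives, with probability at least $1-1/n$,
$$
\|(\Sigma+\alpha)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+\alpha)^{-1/2}\|\le1/2 .
$$
If $u\perp\mathcal B_m$, then $\widehat\Sigma u=0$, and therefore $\langle u,\Sigma u\rangle\le\alpha\|u\|^2$.

By Assumption 3, there is $w_0$ with $L(w_0)-L(f_*)\lesssim\varepsilon$ and $\|w_0\|\lesssim R_\varepsilon$. Let $w_1$ be its projection onto $\mathcal B_m$, so that $\|w_1\|\le R$. Then
$$
\|\langle w_0-w_1,X\rangle\|_2\lesssim m^{-1/(2p)}R_\varepsilon\le\delta^2 .
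$$
Assumption 1, with a large fixed $k$, gives $P(|\langle w_0-w_1,X\rangle|>\delta/2)\le1/n\le\varepsilon$.

Writing $a^{cl}$ for $a$ clipped to $[-1,1]$, we have the identity
$$
L(w_0)-L(f_*)=\mathbb E\big[|g(X)|\,|\langle w_0,X\rangle^{cl}-f_*(X)|\big]+\mathbb E(-Y\langle w_0,X\rangle-1)_+ .
$$
Markov's inequality at level $\delta/2$, applied to each term, yields
$$
P(O_{w_1})\lesssim n^\kappa\varepsilon,\qquad\mathbb E\big[|g(X)|\,\mathbf 1\{f_*(X)\langle w_1,X\rangle<1-\delta\}\big]\lesssim n^\kappa\varepsilon.\tag{9}
$$

**Step 2: the set $\widehat{\mathcal C}$ is small.** Condition on the first sample. The events $O_w$ and $D_{w,c}$ are determined by the label and by at most $T+1$ halfspaces of $\mathcal B_m$. By Sauer's lemma, they have $\exp(O(mT\log n))$ traces on $2n$ points. By (2), $mT\log n/n=o(\tau_1)$. So, by Lemma 11, with probability at least $1-1/n$ every such event $E$ satisfies
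$$
P(E)\le2P_n(E)+\tau_1,\qquad P_n(E)\le2P(E)+\tau_1/2.\tag{10}
$$
It follows from (9) and (10) that $w_1\in\widehat W$. Also, $P(O_w)\le3\tau_1$ for all $w\in\widehat W$, and $P(D_{w,c})\le3\tau_2$ for all admissible pairs.

The quantity $P_n(D_{w,c})$ depends on $w$ only through the set $\{i:Y_i\langle w,X_i\rangle\le-1+\delta\}$. Let $W\subset\widehat W$ contain one representative of each such set, so that $|W|\le2^n$. Apply Theorem 2 with $\tau=3\tau_1$. By (10), each $w\in\widehat W$ then has a vote $c\in\mathcal C$ with $P_n(D_{w,c})\le25n^\kappa\tau_1\le\tau_2$. By minimality of $\widehat{\mathcal C}$ and (2),
$$
\log|\widehat{\mathcal C}|\lesssim T(n^{2\kappa}R_\varepsilon)^{2p/(1+p)}\lesssim n^{1+3\kappa}\varepsilon^{2-\gamma}\le n\tau_2^{2-\gamma}.\tag{11}
$$

**Step 3: the final minimization.** Condition on the first two samples, and let $P_n$ now refer to the third. For $c\in\widehat{\mathcal C}$, define the auxiliary classifier
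$$
c^\circ=c\ \text{ on }\{|g|<1/2\},\qquad c^\circ=f_*\ \text{ on }\{|g|\ge1/2\}.
$$
Let $f=f_{w,c}$ with $(w,c)$ admissible. If $f(x)\ne c(x)$, then $(x,c(x))\in D_{w,c}$. On $\{|g|<1/2\}$ each label has conditional probability at least $1/4$. On the complement, the set where $f\neq f_*$ has mass at most $2\mathcal E(f)$. Hence
$$
P(f\ne c^\circ)\le4P(D_{w,c})+2\mathcal E(f)\le12\tau_2+2\mathcal E(f).\tag{12}
$$
Together with Assumption 4, this gives
$$
P(c^\circ\ne f_*)\lesssim\tau_2+\mathcal E(f)^\gamma.\tag{13}
$$

For two classifiers, let
$$
\Gamma(f,f')=(P-P_n)\big(\mathbf 1\{f(X)\ne Y\}-\mathbf 1\{f'(X)\ne Y\}\big).
$$
The function in brackets is the difference of the indicators of two events contained in $\{f\ne f'\}$. We apply Lemma 11 to these events twice.

- For the pairs $(f_{w,c},c^\circ)$, we have $\Delta\lesssim(m\log n+\log|\widehat{\mathcal C}|)/n\lesssim\tau_2$.
- For the pairs $(c^\circ,f_*)$, we have $\Delta\lesssim(\log n+\log|\widehat{\mathcal C}|)/n\lesssim\tau_2^{2-\gamma}$.

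Here we used (2), (11) and $\tau_2\le1$. By (12) and (13), with probability at least $1-2/n$, all admissible pairs satisfy
$$
|\Gamma(f,f_*)|\le|\Gamma(f,c^\circ)|+|\Gamma(c^\circ,f_*)|\lesssim\tau_2+\sqrt{\tau_2\,\mathcal E(f)}+\tau_2^{1-\gamma/2}\mathcal E(f)^{\gamma/2}.
$$
By Young's inequality, $|\Gamma(f,f_*)|\le\mathcal E(f)/2+O(\tau_2)$. Since $\hat f$ minimizes the empirical error, it follows that
$$
\mathcal E(\hat f)\le3\,\mathcal E(f_{w,c})+O(\tau_2)
$$
for every admissible pair.

Finally, $w_1\in\widehat W$, so $(w_1,c)$ is admissible for some $c$. The classifier $f_{w_1,c}$ equals $f_*$ wherever $f_*(x)\langle w_1,x\rangle\ge1-\delta$. By (9), its excess risk is $O(n^\kappa\varepsilon)$. Thus $\mathcal E(\hat f)\lesssim\tau_2=n^{-\beta+7\kappa}$, and the failure probabilities add up to at most $4/n$. ∎

## D Known results

**Lemma 10** (Koltchinskii and Lounici, 2017, Theorem 9). *Let a random vector satisfy Assumption 1, with a trace class covariance $\Sigma'$ of norm at most $1$. Let $\widehat\Sigma'$ be the empirical covariance of $m$ independent copies. For $t\ge1$, set $x=(\operatorname{Tr}\Sigma'+t)/m$. With probability at least $1-e^{-t}$,*
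$$
\|\widehat\Sigma'-\Sigma'\|\le C'\max\{\sqrt x,x\},
$$
*where $C'$ depends only on $C$.*

The next statement is obtained by solving the relative deviation inequalities of Vapnik and Chervonenkis for $P_n(E)$.

**Lemma 11** (Boucheron et al., 2005, Theorem 5.1). *Let a class of events have at most $\mathsf S$ traces on any $2n$ points, and set $\Delta=\log(8n\mathsf S)/n$. With probability at least $1-1/n$, every event $E$ of the class satisfies*
$$
|P_n(E)-P(E)|\le2\sqrt{\Delta\,P(E)}+4\Delta .
$$
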